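# Inverse Cut and Flow Value Problems Under Chebyshev Norm in Strongly Polynomial Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of changing the capacities of a network with $m$ arcs as little as possible, in weighted $\ell_\infty$-norm, so that a given cut becomes minimum or a given positive number becomes the maximum flow value. We solve both problems exactly, for real capacities and positive real weights, by a Las Vegas algorithm with $m^{1+o(1)}$ expected arithmetic operations. More generally, if flow bounds and demands are affine in a parameter and some nonnegative parameter value is feasible, we find the least such value within this bound. For monotone parametric minimum cuts with affine capacities, we find all breakpoints at the cost of an extra factor logarithmic in the ratio of the largest to the smallest nonzero slope.

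**Keywords:** inverse optimization, parametric flows, maximum mean cut, strongly polynomial algorithms

## 1 Introduction

An inverse optimization problem asks for the smallest correction of estimated data that explains an observation. For a maximum flow problem, the observation may be the whole flow, a bottleneck cut, or only the total throughput.

Güler and Hamacher [12] treat the first case under Chebyshev norm. Once the flow is known, every arc has its own price of saturation, and the problem becomes a maximum capacity path problem. In the other two cases the flow must be found together with the correction. Ahuja and Orlin [2] solve the inverse minimum cut problem under $\ell_\infty$-norm by a sequence of minimum cut computations, and Shigeno [18] relates it to maximum mean cuts. The common task is to find the least parameter value at which a flow problem becomes feasible.

For integer data, this can be done by binary search with the almost-linear flow algorithms [5, 7] or the recent near-linear one [20]. The number of operations then grows with the length of the numbers. The published strongly polynomial bounds are much larger. One maximum flow takes $O(nm)$ time [16], with improvements for special networks by Dadush *et al.* [8]. Radzik [17] shows that Newton's method finds a maximum weighted mean cut with $O(m)$ maximum flows, a bound that would remain quadratic even with a linear time flow algorithm. If only the source and sink capacities vary, and do so monotonically, Gallo *et al.* [10] find all breakpoints in $O(nm\log(n^2/m))$ time.

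Let $G=(N,A)$ be a digraph with $n$ nodes, $m$ arcs and no isolated nodes. We count arithmetic operations and comparisons at unit cost. Our main result, Theorem 12, finds the least feasible parameter value $\lambda\ge0$ in $m^{1+o(1)}$ expected time, provided that one exists. The data may be arbitrary real affine functions of $\lambda$. The answer is always correct, and for rational input all numbers have polynomial length. The two inverse problems follow. Theorem 14 finds all breakpoints in the setting of [10] in $m^{1+o(1)}\log(2\rho)$ expected time, where $\rho$ is the ratio of the largest to the smallest nonzero absolute slope. We do not know how to remove this last factor.

The algorithm neither searches over $\lambda$ nor maintains a flow. It changes one integer arc length at a time, at random, so that a potential function defined by the unknown optimal cut decreases in expectation. The main new tool is a dynamic routing that is approximately shortest for all real $\lambda$ at once.

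We use the data structures of Chen *et al.* [6] and Kyng *et al.* [14] as black boxes. Contracting arcs that an interior point method has made heavy is taken from the strong components algorithm of [6]. Li and Wice [15] also use minimum ratio cycles to balance arc weights without the usual outer interior point method. Sampling arcs from a path appears in [3], rebuilding in levels in [7], and sparse approximation of transport problems through trees in [13].

## 2 Inverse Cut and Flow Value Problems under $\ell_\infty$ Norm

Let capacities $u\ge0$, weights $w>0$, a source $s$ and a sink $t$ be given. We seek capacities $\hat u\ge0$ minimizing $\max_e w_e|\hat u_e-u_e|$. In $\ell_\infty$-InvMinCut, a given $s-t$ cut $\omega$ must be minimum for $\hat u$. In $\ell_\infty$-InvFlowValue, the maximum flow value must be a given number $v>0$, and we assume that $G$ has a directed $s-t$ path.

For $h\in\mathbb R^A$, let $(Bh)_i$ be inflow minus outflow at node $i$. For $y\in\mathbb R^N$, let $(\nabla y)_{ij}=y_j-y_i$, so that $y\cdot Bh=\nabla y\cdot h$. A *demand* is a vector $d\in\mathbb R^N$ with sum zero. It is *feasible* if $d=Bf$ for some $f\ge0$. A node set is *closed* if no arc enters it. We recall Gale's form of the max-flow min-cut theorem [1].

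**Theorem 1.** *A demand $d$ is feasible if and only if $d(S)\le0$ for every closed set $S$.*

In the ***parametric flow problem*** (ParFlow), we are given demands $a,b$ such that $a-\lambda b$ is feasible for some $\lambda\ge0$, and we seek the least such value $\lambda^*$. If $\lambda^*>0$, Theorem 1 gives a closed set $S^*$ with

$$b(S^*)>0,\qquad a(S^*)=\lambda^*b(S^*).\tag{1}$$

ParFlow covers flow bounds $l_e\le f_e\le u_e$ that are affine in $\lambda$. Replace $e=(i,j)$ by a new node $e$ with demand $u_e-l_e$ and arcs $(i,e),(j,e)$, add $l_e$ to the demand of $i$, and subtract $u_e$ from that of $j$. The new arcs carry $f_e-l_e$ and $u_e-f_e$.

**Lemma 2.** *Each of the two inverse problems reduces to $O(\log m)$ feasibility tests and at most one instance of ParFlow, all of size $O(m)$.*

**Proof:** The capacities within distance $\lambda$ of $u$ are those between $u^-_e=\max\{0,u_e-\lambda/w_e\}$ and $u^+_e=u_e+\lambda/w_e$.

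For $\ell_\infty$-InvMinCut, take $u^-$ on the forward arcs of $\omega$ and $u^+$ elsewhere. This maximizes $\hat u(\omega')-\hat u(\omega)$ for every cut $\omega'$. Hence distance $\lambda$ suffices exactly when some $s-t$ flow equals $u^-$ on the forward arcs, vanishes on the backward arcs, and is at most $u^+$ elsewhere. With an uncapacitated return arc $(t,s)$, this is a feasibility problem. It is monotone in $\lambda$ and feasible at $\max_e w_eu_e$. Binary search among $0$ and the numbers $w_eu_e$ finds an interval that contains the optimum and on which all bounds are affine.

For $\ell_\infty$-InvFlowValue, if $u$ admits no flow of value $v$, we need the least $\lambda$ for which $u^+$ admits one. Otherwise we need the largest $\lambda$ for which $u^-$ admits one, because the maximum flow value for $u^-$ is continuous and strictly decreasing while positive. The same binary search and a reversal of the parameter give ParFlow. ■

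## 3 Routing a Parametric Demand

From now on $G$ is weakly connected and $n\le m$. This can be arranged by adding a node of demand zero with arcs to all other nodes. We assume that $m$ exceeds a suitable constant. The arcs have integer lengths $\ell_e\in[1,m^8]$, and walks and distances ignore arc directions. "With high probability" means with failure probability at most $m^{-5}$.

We use three known results. In the first two, $\gamma=\exp(O(\log^{167/168}m\,\log\log m))$ is an integer, which we take to be at least $\log^3m$. Both structures are deterministic and are initialized in $O(m\gamma)$ time.

Given integer *gradients* $g_e$ of absolute value $m^{O(1)}$, the *ratio* of a closed walk is the sum of its gradients, negated for backward traversals, divided by the sum of the lengths of its traversals.

**Theorem 3.** ([6, Section 3]) *Under arc insertions and deletions, one can maintain in amortized time $\gamma$ a closed walk whose ratio is at most $1/\gamma$ times the minimum ratio, whenever that minimum is negative. The walk is given by at most $\gamma$ arcs and paths of an explicitly maintained forest whose edges are copies of arcs.*

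**Theorem 4.** ([14, Theorem 1.1 and Section 4.3]) *Under changes of single lengths and insertions and deletions in a terminal set $Z$, one can maintain an undirected graph $H$ of size $|H|\le\gamma(|Z|+1)$ with $Z\subseteq N(H)\subseteq N$. Every edge of $H$ is at least as long as the distance of its ends in $G$. Distances between terminals are at most $\gamma$ times those in $G$. Each update takes worst-case time $\gamma$, and so changes at most $\gamma$ edges of $H$.*

The construction in [14] works with bounded degrees. To apply it, multiply all lengths by $2m$ and replace each node by a path of unit edges. Afterwards identify the copies of each node, scale back and round up. This loses only a constant factor.

**Theorem 5.** ([4, 9]) *For a connected graph $H$ as above, one can sample in $|H|\log^{O(1)}m$ time a rooted tree of depth $\Delta=O(\log m)$ whose nodes are labeled by nodes of $H$, with one leaf for each node of $H$. Every tree edge is at least as long as the distance of its labels in $H$. The expected distance of two leaves is $O(\log m)$ times their distance in $H$.*

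For a demand $d$, put

$$W(d)=\min\Big\{\sum_e\ell_e|h_e| : Bh=d\Big\},\qquad W_k(d)=\min_{d'}W(d-d'),$$

where $d'$ ranges over the demands with at most $k$ nonzero entries. A *plan* $\varphi$ is a list of *items* $(i,j,z,D)$ with $i\ne j$, $z\in\mathbb R$ and $D\ge\operatorname{dist}(i,j)$. Its demand is $\partial\varphi=\sum z(\mathbf 1_j-\mathbf 1_i)$ and its cost is $|\varphi|=\sum|z|D$. Clearly $W(\partial\varphi)\le|\varphi|$.

A *draw* is a random vector $\xi\in\{0\}\cup\{\pm\mathbf 1_e:e\in A\}$. We write $\langle\xi,x\rangle=\sum_e\xi_ex_e/\ell_e$. To draw from a closed walk, choose a traversal with probability proportional to its length and take its direction as the sign. Dynamic trees [19] do this in $m^{o(1)}$ time for the walks of Theorem 3. Then $\mathbb E\langle\xi,g\rangle$ is the ratio of the walk, and $\mathbb E\langle\xi,\nabla y\rangle=0$ for all $y$.

**Lemma 6.** *From a plan $\varphi$ of positive cost, stored in a search tree with partial sums, one can draw in $m^{o(1)}$ amortized expected time so that*

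$$\mathbb E\langle\xi,\nabla y\rangle=\frac{\partial\varphi\cdot y}{2\gamma|\varphi|}\quad\text{for all }y\in\mathbb R^N.\tag{2}$$

**Proof:** Choose an item $(i,j,z,D)$ with probability $|z|D/|\varphi|$. Keep a separate copy of the structure of Theorem 3 with zero gradients, and temporarily insert an arc $(j,i)$ of length $1$ and gradient $-1$. The minimum ratio is then at most $-1/(2D)$. So the returned walk uses the new arc a net number $\nu\ge1$ of times and has length at most $2\gamma\nu D$. Its other traversals send $\nu$ units from $i$ to $j$. Output each of them with probability $\ell_e/(2\gamma\nu D)$, signed by its direction times the sign of $z$. Output $0$ with the remaining probability. The conditional expectation is $\operatorname{sign}(z)(y_j-y_i)/(2\gamma D)$, which gives (2). ■

The next lemma routes a whole line of demands, except for a sparse remainder. The comparison with $W_k$ will keep the result valid after later updates.

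**Lemma 7.** *Let the demands $a,b$ be supported on the terminals of $H$, and let $k\ge0$. In $|H|m^{o(1)}$ time one can find a number $\mu$ and plans $p,q$ whose items are edges of $H$ with their lengths, such that $a-\mu b-\partial p$ and $b-\partial q$ have $O(k\log^2m)$ nonzero entries, and with high probability*

$$|p|+|\lambda-\mu||q|\le\gamma^3\,W_k(a-\lambda b)\quad\text{for all }\lambda\in\mathbb R.\tag{3}$$

**Proof:** We work in the component of $H$ containing the terminals. For a tree from Theorem 5, let $\Psi d$ list, for each tree edge, its length times the total demand at the leaves below it. Let $\operatorname{tail}_J(x)$ be the sum of the absolute entries of $x$ without the $J$ largest ones, and put $J=k\Delta$. We first show that every demand $d$ supported on terminals satisfies

$$\mathbb E\operatorname{tail}_J(\Psi d)=O(\gamma\log m)\,W_k(d).\tag{4}$$

Take $d'$ attaining $W_k(d)$ and decompose a shortest routing of $d-d'$ into paths. Drop the paths with no terminal end. Move every remaining nonterminal end to its nearest terminal, which at most doubles the distance between the ends. We obtain a routing of $d-d''$ between terminal pairs, of cost at most $2W_k(d)$, where $d''$ has at most $k$ nonzero entries. Thus $\mathbb E\|\Psi(d-d'')\|_1=O(\gamma\log m)W_k(d)$. Since $\Psi d''$ has at most $J$ nonzero entries, (4) follows.

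Next let $\alpha=\Psi a$ and $\beta=\Psi b$. Let $\bar\beta$ be the $(4J+1)$-st largest of the numbers $|\beta_e|$, or $0$ if there is none. For $\beta_e\neq0$, give the point $\alpha_e/\beta_e$ the weight $\min\{|\beta_e|,\bar\beta\}$. Let $\Sigma$ be the total weight and $\mu$ a weighted median, with $\mu=0$ if $\Sigma=0$.

Any $J$ points weigh at most $\Sigma/4$. For each $\lambda$, points of total weight at least $\Sigma/2$ are at distance at least $|\lambda-\mu|$ from $\lambda$. Hence $\operatorname{tail}_J(\alpha-\lambda\beta)\ge|\lambda-\mu|\Sigma/4$. Omitting also the $4J$ entries with largest $|\beta_e|$, we get

$$\operatorname{tail}_{5J}(\alpha-\mu\beta)\le\operatorname{tail}_J(\alpha-\lambda\beta)+|\lambda-\mu|\Sigma\le5\operatorname{tail}_J(\alpha-\lambda\beta).\tag{5}$$

Sample $O(\log m)$ trees and keep the one with the smallest left side in (5). Route $a-\mu b$ on it, and discard the flow on the $5J$ edges with the largest entries. Through the labels, the remaining flow has a demand $\tilde d$ that differs from $a-\mu b$ at no more than $10J$ nodes. Its routing cost in $H$ is at most the left side of (5).

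Let $p$ be a routing of $\tilde d$ in $H$ within a factor $3$ of the optimum. To find one, round $\tilde d$ by binary search to a demand whose entries are multiples of $\|\tilde d\|_\infty/m^{O(1)}$, and solve this integer instance by [5]. Route the rounding error on a spanning tree. For a large enough exponent the error costs at most $\|\tilde d\|_\infty$, which is at most the optimum.

Apply (4) and Markov's inequality at a minimizer of $W_k(a-\lambda b)$. This minimizer does not depend on the trees. Therefore, with high probability,

$$|p|\le\gamma_1\min_\lambda W_k(a-\lambda b),\qquad\gamma_1=O(\gamma\log m).$$

Finally, apply the same construction to the pair $(b,0)$ with $k'=k+10J$. It gives a plan $q$ with $|q|\le\gamma_1W_{k'}(b)$ and a remainder on at most $10k'\Delta$ nodes. Since $(\mu-\lambda)b=(a-\lambda b)-(a-\mu b)$, we have

$$|\lambda-\mu|\,W_{k'}(b)\le W_k(a-\lambda b)+|p|.$$

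So (3) holds with the factor $\gamma_1(2+\gamma_1)\le\gamma^3$. ■

Put $L=\lceil\log\log m\rceil$ and $\Gamma=(1+\gamma^3)^{L+1}=m^{o(1)}$. Let $d(\lambda)$ be a demand that is affine in $\lambda$. An *update* changes one length, or changes $d(\cdot)$ at two nodes.

**Theorem 8.** *With $m^{1+o(1)}$ initial time and $m^{o(1)}$ amortized time per update, one can maintain numbers $\mu_j$ and plans $p_j,q_j$ for $0\le j\le L$ such that, for all real $\lambda$,*

$$d(\lambda)=\sum_j\big(\partial p_j-(\lambda-\mu_j)\partial q_j\big),\qquad M(\lambda):=\sum_j\big(|p_j|+|\lambda-\mu_j||q_j|\big)\le\Gamma\,W(d(\lambda)).\tag{6}$$

*The inequality holds throughout $m^{1+o(1)}$ updates with probability $1-o(1)$, even if the updates depend on earlier random choices.*

**Proof:** Each level $j$ has its own graph $H_j$ from Theorem 4. We store the coefficients of

$$d_0=d,\qquad d_{j+1}(\lambda)=d_j(\lambda)-\partial p_j+(\lambda-\mu_j)\partial q_j$$

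as sparse vectors. Let $K=\lceil m^{1/L}\rceil$, $\tau_j=K^{L-j}$ and $k_j=(4+2\gamma L)(\tau_j-1)$.

Level $j$ is rebuilt initially and after every $\tau_j$ updates, in increasing order of $j$. A rebuild makes the support of $d_j$ the terminal set of $H_j$ and applies Lemma 7 with $k=k_j$ and fresh random bits. Between rebuilds, an item is discarded when its edge in $H_j$ is deleted or changed. All remaining items therefore satisfy $D\ge\operatorname{dist}$. Level $L$ is rebuilt after every update with $k_L=0$, so $d_{L+1}=0$. This proves the identity in (6).

Between two rebuilds of level $j$, no earlier level is rebuilt. Each update then changes $d_j$ at no more than $2+2\gamma L$ nodes. Fix $\lambda$, take a currently shortest routing of $d_j(\lambda)$, and set it to zero on the arcs whose lengths changed since the last rebuild of level $j$. The result costs at most $W(d_j(\lambda))$ under the old lengths. Its demand differs from the old $d_j(\lambda)$ at no more than $k_j$ nodes. Hence, if (3) held at that rebuild, we now have

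$$|p_j|+|\lambda-\mu_j||q_j|\le\gamma^3\,W(d_j(\lambda)),$$

whatever the updates were. It follows that $W(d_{j+1}(\lambda))\le(1+\gamma^3)W(d_j(\lambda))$, and summing gives the inequality in (6). A union bound over the rebuilds gives the probability.

For $j<L$, the support of $d_{j+1}$ always has size $O(k_j\log^2m)=\tau_{j+1}m^{o(1)}$. That of $d_0$ has size at most $m\le\tau_0$. So a rebuild of level $j$ takes $\tau_jm^{o(1)}$ time, and never more than $m^{1+o(1)}$. ■

Let $\varphi(\lambda)$ be the union of the plans $p_j$ and the plans $q_j$ with amounts multiplied by $\mu_j-\lambda$. It has demand $d(\lambda)$ and cost $M(\lambda)$. We draw from it by first choosing one of its $2L+2$ parts in proportion to cost.

## 4 Parametric Flow Problem

We use one algorithm with different integer costs $c_e\in[0,m^8]$ and different rules for choosing $\lambda$. Put

$$\delta=\frac1{66\gamma\Gamma},\qquad\varepsilon=\frac{\delta}{4\gamma},\qquad T=\lceil 50\,\varepsilon^{-2}m\ln m\rceil=m^{1+o(1)}.$$

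Some arcs become *frozen*. A frozen arc has $\ell_e=1$ and $g_e=c_e$ from then on. Every other arc has $\ell_e>m$ and $g_e=c_e-\ell_e$. Each weak component of the frozen arcs has a representative node. The demand $d(\lambda)$ arises from $a-\lambda b$ by moving the total of each component to its representative. We maintain it by Theorem 8, where freezing an arc takes at most two updates.

**Algorithm 1.** (Rescaling Algorithm)

1. Set $\ell_e:=m^8$ for all arcs.
2. If the walk of Theorem 3 has ratio at most $-\delta/\gamma$, draw $\xi$ from it and go to Step 4.
3. Choose $\lambda$ by the rule. If $M(\lambda)=0$, STOP. Otherwise draw $\xi$ from $\varphi(\lambda)$.
4. If $\xi=\sigma\mathbf 1_e$ with $\sigma=\pm1$ and $e$ not frozen, set $\ell_e:=\min\{m^8,\lceil\ell_e/(1+\sigma\varepsilon)\rceil\}$, and freeze $e$ if now $\ell_e\le m$. In all cases, update the data structures and go to Step 2.

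A run is abandoned after $T$ iterations, or if the rule returns no value.

In Step 3 every closed walk has ratio at least $-\delta$. So the weights $\delta\ell_e+g_e$ for forward and $\delta\ell_e-g_e$ for backward traversals have no negative cycle. Hence there is a vector $y$ with

$$|g_e-(\nabla y)_e|\le\delta\ell_e\quad\text{for all }e.\tag{7}$$

This vector is used only in the analysis.

**Lemma 9.** *Suppose that (6) holds in Step 3. Let $f\ge0$ satisfy $Bf=a-\lambda b$, and let $\nabla y'=c$ on the frozen arcs and on the support of $f$. Then*

$$\frac{d(\lambda)\cdot(y-y')}{2\gamma}\le-11\,\delta M(\lambda).$$

**Proof:** Let $\bar f$ be $f$ with the frozen arcs set to zero, and let $X=\ell\cdot\bar f\ge m\|\bar f\|_1$. The vector $d(\lambda)-B\bar f$ sums to zero on each component. Route it on a spanning forest of the frozen arcs, and add $\bar f$ to obtain $h$ with $Bh=d(\lambda)$.

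Each forest arc cuts off a part of its tree that contains no representative, so it carries at most $\|\bar f\|_1$ in absolute value. The forest flow thus costs at most $X$, and $M(\lambda)\le\Gamma W(d(\lambda))\le2\Gamma X$. By (7), $c-\nabla y$ is at least $(1-\delta)\ell_e$ on unfrozen arcs and at most $\delta$ in absolute value on frozen ones. Therefore

$$d(\lambda)\cdot(y'-y)=(c-\nabla y)\cdot h\ge(1-2\delta)X\ge\frac{M(\lambda)}{3\Gamma}=22\gamma\delta M(\lambda).\qquad■$$

Call $y^*$ a *target* if all entries of $s^*=c-\nabla y^*$ lie in $\{0\}\cup[m^3,m^8]$. A run is *regular* as long as all frozen arcs have $s_e^*=0$, (6) holds, and any high probability estimates made by the rule are accurate.

**Lemma 10.** *Let $y^*$ be a target. Suppose that, while the run is regular, the rule returns $\lambda$ with*

$$\frac{d(\lambda)\cdot(y-y^*)}{2\gamma}\le-6\,\delta M(\lambda).\tag{8}$$

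*Then with probability at least $4/5$ the run stays regular and stops in Step 3.*

**Proof:** Consider

$$\Phi=\sum_e\Big(\frac{s_e^*}{\ell_e}+\ln\ell_e\Big),$$

where a frozen arc keeps the term it had just before its length was reset to $1$. All terms are nonnegative, and initially $\Phi\le9m\ln m$.

Let $\ell'=\lceil\ell_e/(1+\sigma\varepsilon)\rceil$ in Step 4. Then $1/\ell'\le(1+\sigma\varepsilon)/\ell_e$, and

$$\ln\ell'-\ln\ell_e\le-\sigma\varepsilon+\varepsilon^2+2/m\le-\sigma\varepsilon+2\varepsilon^2.$$

Truncation at $m^8$ can only lower the term of $e$, which is increasing for $\ell_e\ge s_e^*$. On unfrozen arcs $s^*-\ell=g-\nabla y^*$, and on frozen arcs $g-\nabla y^*=s^*=0$. Thus $\Phi$ increases by at most $\varepsilon\langle\xi,g-\nabla y^*\rangle+2\varepsilon^2$ in every regular iteration.

Condition on everything before $\xi$ is drawn. In Step 2 we have $\mathbb E\langle\xi,g-\nabla y^*\rangle\le-\delta/\gamma=-4\varepsilon$. In Step 3, (2), (7) and (8) bound this expectation by $\delta-6\delta\le-4\varepsilon$. So $\Phi$ decreases by at least $2\varepsilon^2$ in expectation.

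Let $T'\le T$ be the number of iterations completed before the run ends or ceases to be regular. Then $\mathbb E[\Phi_{T'}+2\varepsilon^2T']\le9m\ln m$. By Markov's inequality, $T'=T$ has probability at most $0.09$.If an arc with $s_e^*>0$ is frozen, then $\Phi_{T'}\ge m^3/m=m^2$. This has probability $o(1)$, as do the other failures of regularity. ■

We first apply the algorithm to a fixed demand.

**Lemma 11.** *For a real demand $a$, one can find in $m^{1+o(1)}$ expected time either $f\ge0$ with $Bf=a$ or a closed set $S$ with $a(S)>0$.*

**Proof:** Add a node $r$ of demand zero with arcs to and from all other nodes, and let $m,n$ refer to the new graph. Choose independent uniform $\pi_e\in\{1,\dots,4m\}$. Set $c_e=m^4\pi_e$ on old arcs and $c_e=m^4(4mn+\pi_e)$ on new arcs.

With probability at least $3/4$, the minimum cost flow $f^*$ for $a$ is unique. This is the isolation argument of [11]. With the other costs fixed, at most one value of $c_e$ admits both an optimum with $f_e=0$ and one with $f_e>0$. If no arc takes such a value, all optimal vertices have the same support and hence coincide.

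Suppose $f^*$ is unique. Its support is a forest, and each residual cycle containing an arc outside the support costs at least $m^4$. Lowering the costs of these arcs by $m^3$ creates no negative cycle. Let $y^*$ be the resulting residual distances from $r$. Then $s^*=0$ on the support, and $m^3\le s_e^*\le8m^6(2n+1)\le m^8$ elsewhere. So $y^*$ is a target.

Run Algorithm 1 with $b=0$ and the rule $\lambda=0$. Lemma 9 with $y'=y^*$ gives (8). At a regular stop, the frozen arcs lie in the support of $f^*$, and $a$ sums to zero on each of their components. A forest routes a demand in at most one way, so leaf elimination on the frozen arcs yields $f^*$.

If $f^*$ avoids $r$, return it. Otherwise let $S$ consist of the nodes that reach some $j$ with $f^*_{rj}>0$ in the residual graph without $r$. This set is closed in the original graph, and no old arc carries flow out of it. It contains no $i$ with $f^*_{ir}>0$, since that would give a negative cycle through $r$. Hence $a(S)>0$.

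Either answer is checked in linear time, and we repeat after a failure. ■

**Theorem 12.** *Let $a,b$ be real demands such that $a-\lambda b$ is feasible for some $\lambda\ge0$. A Las Vegas algorithm finds the least such value $\lambda^*$, and a flow for it, in $m^{1+o(1)}$ expected time. For rational input, all numbers have polynomial length.*

**Proof:** Test $\lambda=0$ by Lemma 11, and suppose that $\lambda^*>0$. Use $c=0$. With $S^*$ from (1), the vector $y^*=m^3\mathbf 1_{S^*}$ is a target.

The rule is as follows. For each nonzero plan $\varphi$ among the $p_j,q_j$, let $\theta(\varphi)$ be the mean of $\langle\xi,g\rangle$ over $O(\delta^{-2}\log m)$ trial draws, during which no length is changed. These samples lie in $[-1,1]$. By (2), (7) and Azuma's inequality, $\theta(\varphi)$ is within $2\delta$ of $\partial\varphi\cdot y/(2\gamma|\varphi|)$ with high probability. Then the affine function

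$$Y(\lambda)=\sum_j\big(\theta(p_j)|p_j|-(\lambda-\mu_j)\theta(q_j)|q_j|\big)$$

satisfies

$$\Big|Y(\lambda)-\frac{d(\lambda)\cdot y}{2\gamma}\Big|\le2\delta M(\lambda)\quad\text{for all }\lambda.\tag{9}$$

The rule returns the least $\lambda\ge0$ with $Y(\lambda)+8\delta M(\lambda)\le0$. This function has at most $L+2$ linear pieces, so an iteration takes $m^{o(1)}$ amortized expected time.

By Lemma 9 with $y'=0$ and by (9), we have $Y(\lambda^*)\le-9\delta M(\lambda^*)$. So the rule returns a value $\lambda\le\lambda^*$. In a regular run $y^*$ is constant on frozen components, and therefore

$$d(\lambda)\cdot y^*=m^3(\lambda^*-\lambda)\,b(S^*)\ge0.\tag{10}$$

Also $d(\lambda)\cdot y/(2\gamma)\le-6\delta M(\lambda)$ by (9). This proves (8), and Lemma 10 applies. At a regular stop $d(\lambda)=0$, so (10) gives $\lambda=\lambda^*$.

To verify an output $\lambda$, find a flow $f$ for $a-\lambda b$ by Lemma 11. Add the reverse of every arc with $f_e>0$, and apply Lemma 11 to the demand $b$. If it returns a set $S$, then $S$ is closed in $G$, $b(S)>0$ and $(a-\lambda b)(S)=0$. This proves all smaller values infeasible. If $\lambda=\lambda^*$, it must return a set, because $S^*$ is closed in the enlarged graph. We repeat until verification succeeds.

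Finally, the numbers of a level are obtained from its demand by forming one ratio $\mu_j$ and then linear combinations with short coefficients. The length of a common denominator thus grows by at most a constant factor per level, and by $2^{O(L)}=\log^{O(1)}m$ in all. Nothing accumulates over time, since rebuilds start afresh and the chosen $\lambda$ is not stored. ■

**Corollary 13.** *The problems $\ell_\infty$-InvMinCut and $\ell_\infty$-InvFlowValue, as defined in Section 2, can be solved exactly in $m^{1+o(1)}$ expected time for real data. The same holds for the maximum flow problem.*

**Proof:** Combine Lemmas 2 and 11 with Theorem 12. For maximum flow, use the demand $(\sum_eu_e-\lambda)(\mathbf 1_t-\mathbf 1_s)$. ■

In particular, the bicriteria problem of [12] has this bound even if its Hamming distance carries arbitrary positive real weights. Its minimum cut formulation applies with these weights in place of the unit capacities, and with a number exceeding their sum on the forbidden arcs.

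## 5 Breakpoints of Parametric Minimum Cuts

An extension is to ask for the minimum cuts at all parameter values. As in [10], let the capacities be affine in $\lambda$, nonincreasing on source arcs, nondecreasing on sink arcs and constant elsewhere.

Delete $s$ and $t$, and give each node the value $a_i-\lambda b_i=u_{si}-u_{it}$. Replace each inner arc $e=(i,j)$ by a node of value $u_e$ with arcs $(i,e),(j,e)$, and subtract $u_e$ from $a_i$. Finding a minimum cut then amounts to finding a closed set that maximizes $(a-\lambda b)(S)$, where $b\ge0$.

For each $\lambda$ there are a smallest maximizer $S^-(\lambda)$ and a largest maximizer $S^+(\lambda)$. Both shrink as $\lambda$ grows, and both can be read from one maximum flow [10]. The *breakpoints* are the values with $b(S^-)<b(S^+)$. There are at most $n$ of them, and their intervals $[b(S^-),b(S^+)]$ cover $[0,b(N)]$ without overlap.

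**Theorem 14.** *Let $a\in\mathbb R^N$ and $0\ne b\ge0$, and let $\rho$ be the ratio of the largest to the smallest positive entry of $b$. A Las Vegas algorithm finds all breakpoints, and a chain of closed sets containing a maximizer for every $\lambda$, in $m^{1+o(1)}\log(2\rho)$ expected time.*

**Proof:** We first find one breakpoint that splits $b(N)$ evenly. Add nodes $r_0,r_1$, arcs $(r_1,i)$ and $(i,r_0)$ for all $i\in N$, and an arc $e_0=(r_0,r_1)$. Let $m$ count the arcs of this graph. Give $e_0$ the cost $C=m^4$ and all other arcs cost zero. Extend $a,b$ to demands by putting $-a(N),-b(N)$ at $r_0$ and zero at $r_1$. The vertices of $\{y:\nabla y\le c,\ y_{r_0}=0\}$ are $0$ and the vectors $C\mathbf 1_{S\cup\{r_1\}}$, where $S$ is closed in the original graph.

Choose $\tau$ uniformly from $m^2$ equally spaced points in $[b(N)/3,\,2b(N)/3]$. Let $\lambda^\circ$ be a breakpoint whose interval contains $\tau$, and write $\tau=(1-\eta)b(S^-)+\eta b(S^+)$. The values of $\tau$ with $\eta\notin[1/m,1-1/m]$ form at most $n+1$ intervals of total length at most $2b(N)/m$. They have probability $O(1/m)$. For all other values,

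$$y^*=C\big(\mathbf 1_{r_1}+(1-\eta)\mathbf 1_{S^-}+\eta\mathbf 1_{S^+}\big)$$

is a target. It maximizes $(a-\lambda^\circ b)\cdot y$ subject to $\nabla y\le c$. By complementary slackness, Lemma 9 applies at $\lambda^\circ$ with $y'=y^*$ in every regular run.

Run Algorithm 1 with $e_0$ frozen from the start and $r_0$ representing its component. The estimate (9) needs one change, because $g_{e_0}$ is large. Maintain the graphs $H_j$ and the paths of Lemma 6 without $e_0$, keep $r_0,r_1$ as permanent terminals, and add $e_0$ to each $H_j$ as an edge that is its own path. Terminal distances are still preserved, since a path can be split at $e_0$. If a plan $\varphi$ puts the amount $z$ on $e_0$, this arc contributes exactly $Cz/(2\gamma|\varphi|)$ to $\mathbb E\langle\xi,g\rangle$. We compute this term directly and count draws of $e_0$ as zero. Then (9) holds as before.

Write $d(\lambda)=\bar a-\lambda\bar b$. Although $y^*$ is unknown, the number $\zeta=\bar b\cdot y^*$ is known in a regular run. It equals $C(\tau-b(R))$, where $R\subseteq N$ is the set of nodes joined to $r_1$ by frozen arcs other than $e_0$. The rule returns a minimizer $\lambda$ of

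$$Q(\lambda)=Y(\lambda)+\frac{\lambda\zeta}{2\gamma}+8\delta M(\lambda)$$

over $|\lambda|\le\|a\|_1/\min_{b_i>0}b_i$. This interval contains all breakpoints.

Put $\psi(\lambda)=d(\lambda)\cdot(y-y^*)/(2\gamma)$. From $Q(\lambda)\le Q(\lambda^\circ)$, (9) and Lemma 9 we obtain

$$\psi(\lambda)+6\delta M(\lambda)\le\psi(\lambda^\circ)+10\delta M(\lambda^\circ)\le-\delta M(\lambda^\circ).\tag{11}$$

This gives (8), so Lemma 10 applies.

At a regular stop, the left side of (11) is zero. Hence $d(\lambda)=d(\lambda^\circ)=0$. The set $S^+\setminus S^-$ is a union of frozen components and has positive total $b$, so $\bar b\ne0$. It follows that $\lambda=\lambda^\circ$. We compute $S^\pm(\lambda)$ by Corollary 13 and check that $b(S^-)<\tau<b(S^+)$, repeating after a failure.

For larger parameter values it suffices to consider closed subsets of $S^-$. For smaller ones it suffices to add to $S^+$ a closed set of the graph induced by $N\setminus S^+$. We recurse on these two disjoint subgraphs and stop where $b$ vanishes. Each has at most two thirds of the total $b$, so the depth is $O(\log(n\rho))$. Each depth takes $m^{1+o(1)}$ expected time. ■

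For equal slopes, or whenever $\rho=m^{O(1)}$, the entire parametric minimum cut problem is therefore solved in $m^{1+o(1)}$ expected time, with no restriction on the constant terms of the capacities.
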